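\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\HH}{\mathcal{H}_{m,\epsilon}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\phim}{\boldsymbol\phi_m}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{On the number of moments needed\\ in moment-based domain adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
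\maketitle

\begin{abstract}
Moment-based domain adaptation aligns finitely many expectations of a source and a target distribution.
Zellinger, Moser and Saminger-Platz showed that two smooth densities on $[0,1]^N$ whose entropies are within $\epsilon$ of the maximum are $\sqrt{8\epsilon}$-close in $L^1$ once their $mN$ marginal moments of order at most $m$ agree.
We determine how far this can be improved by aligning the expectations of $n$ arbitrary functions instead.
For small $\epsilon$ and large $N$, the best possible error is a staircase in $n$.
It is bounded away from zero for $n\le\epsilon N$.
From $n=\epsilon^{1-o(1)}N$ until just below $mN$ it is asymptotic to $(3m-6)/\sqrt{\pi\log(1/\epsilon)}$, and it keeps this order up to $n=mN-1$.
At $n=mN$ it drops to $(1+o(1))\sqrt{8\epsilon}$, where it stays.
\end{abstract}

\section{Motivation}
\label{sec:intro}

A classifier trained on one distribution is often used on another.
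A popular remedy is to learn a representation in which a fixed list of statistics takes the same values in both domains~\cite{coral,cmd}.
The length of this list determines how much must be known about the target, and how many constraints the representation has to satisfy.

Zellinger, Moser and Saminger-Platz~\cite{zms} gave conditions under which this remedy works.
They introduced a class $\HH$ of smooth densities on $[0,1]^N$ whose entropy is within $\epsilon$ of the largest value compatible with their marginal moments of order at most $m$.
For $p,q\in\HH$ with sufficiently close moment vectors $\bmu_p,\bmu_q\in\R^{mN}$, they proved
\begin{equation}
\label{eq:zms}
\norm{p-q}_{L^1}\le C\norm{\bmu_p-\bmu_q}_1+\sqrt{8\epsilon},
\end{equation}
and they deduced a learning bound that sees the target sample only through $mN$ averages.

Nothing forces us to use these particular averages.
Mixed moments, random features or the hidden units of a fixed network could take their place.
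There is also reason to hope for large savings.
The densities in $\HH$ are uniformly bounded, so only a few of their marginals can be far from uniform, and we will see that $O(\log N)$ averages give any fixed accuracy when $\epsilon=0$.
We therefore ask \textit{how small the remainder in Eq.~\eqref{eq:zms} can be made if the marginal moments are replaced by the best possible choice of $n$ generalized moments.}

Denote this remainder by $\Delta_n$ and put $\Lambda=\log(1/\epsilon)$.
For fixed $m\ge3$, $\epsilon\to0$ and $N\ge\epsilon^{-2}$, we prove that
\begin{equation}
\label{eq:stairs}
\Delta_n=
\begin{cases}
\Theta(1) & \text{if } n\le\epsilon N,\\[2pt]
(1+o(1))\,\dfrac{3m-6}{\sqrt{\pi\Lambda}} & \text{if } \Lambda^{10m+2}\epsilon N\le n\le mN-\Lambda^2,\\[8pt]
\Theta(1/\sqrt\Lambda) & \text{if } mN-\Lambda^2<n\le mN-1,\\[2pt]
(1+o(1))\sqrt{8\epsilon} & \text{if } n\ge mN.
\end{cases}
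\end{equation}
Thus the number $mN$ in~\cite{zms} is exactly right.
With one moment fewer, no choice of functions gives a remainder that is polynomial in $\epsilon$, and additional moments give no gain.
If a logarithmic remainder is acceptable, however, a fraction $\epsilon^{1-o(1)}$ of that number suffices, and this fraction is optimal.
The lower bounds are already visible for moderate parameters.
For $m=5$ and $\epsilon=10^{-4}$, aligning the $5N$ marginal moments keeps the source and target risks within $0.015$ of each other.
Any list that is shorter by a certain absolute constant allows a source risk below $0.16$ together with a target risk above $0.84$.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} defines $\Delta_n$.
Section~\ref{sec:approach} states bounds for the individual ranges of $n$, which Section~\ref{sec:main} combines.
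Section~\ref{sec:application} draws consequences for the target risk.
The proofs are in Section~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

Ben-David et al.~\cite{bendavid} control the target risk by the source risk and a distance between the two domains.
The paper~\cite{zms} and the thesis~\cite{thesis} bound the $L^1$-distance by differences of moments, building on Barron and Sheu~\cite{barron}.
These are upper bounds for one moment vector.
The conclusion of~\cite{zms} asks how many moments determine a smooth distribution to a given accuracy.
We treat the version of this question in which the class $\HH$ is fixed and the moments are free.
We are not aware of published bounds for this version other than Eq.~\eqref{eq:zms}.

Gribonval, Blanchard, Keriven and Traonmilin~\cite{csl} study learning from a short vector of random generalized moments.
They give sufficient lengths for tasks such as principal component analysis, clustering and Gaussian mixture modeling.
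For vectors, the corresponding theory goes back to the width estimates of Kashin~\cite{kashin} and of Garnaev and Gluskin~\cite{gg}, see~\cite{fr}.
Our upper bound uses a standard random matrix from this theory.

Cohen, Dahmen and DeVore~\cite{cdd} showed that recovering sparse vectors uniformly under $\ell^2$-perturbations takes a number of measurements proportional to the dimension.
This is the mechanism behind the first line of Eq.~\eqref{eq:stairs}.
Their argument does not suffice here, because our perturbation must be bounded and have smooth marginals, while the moment functions are merely integrable.
We obtain these properties from a duality argument that uses the $\ell^1+\ell^2$ norm familiar from Montgomery-Smith's work on Rademacher sums~\cite{ms}.
It is related in spirit to Malykhin's results on the rigidity of independent functions in $L^1$~\cite{malykhin}.

The Borsuk--Ulam theorem is the classical tool for lower bounds on nonlinear widths, see DeVore, Howard and Micchelli~\cite{dhm} and, for cubes, Stesin~\cite{stesin}.
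Applied to the exact maximum entropy densities in $\HH$, it gives a bound for $n=mN-1$ that vanishes as $N\to\infty$.
We apply it to clipped densities that use up the entropy gap $\epsilon$.
This gives a bound that is free of the dimension and has the optimal constant.

\section{Notations and Preliminaries}
\label{sec:prelim}

Unless stated otherwise, integrals and $L^1$-, $L^2$-norms refer to the Lebesgue measure on the unit cube.
We write $|\cdot|$ for the Euclidean norm, $\R_m[x]$ for the real polynomials of degree at most $m$, and $p_i$ for the $i$-th marginal of a density $p$.
The entropy is $h(p)=-\int p\log p$ and the KL-divergence is $D(p\Vert q)=\int p\log(p/q)$.

\subsection{Domain Adaptation}

Let $p,q$ be source and target densities with labeling functions $l_p,l_q:[0,1]^N\to[0,1]$, and let $\mathcal F$ be a class of $\{0,1\}$-valued classifiers.
As in~\cite{bendavid}, the triangle inequality gives
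\begin{equation}
\label{eq:bd}
\E_q|f-l_q|\le\E_p|f-l_p|+\tfrac12\norm{p-q}_{L^1}+\lambda^*
\end{equation}
for all $f\in\mathcal F$, where $\lambda^*=\inf_{g\in\mathcal F}(\E_p|g-l_p|+\E_q|g-l_q|)$.
Equality holds, with $\lambda^*=0$, for $f=0$, $l_p=l_q=\one_{\{q>p\}}$ and $\mathcal F=\{f,l_p\}$; compare~\cite[Lemma~1]{zms}.

\subsection{Maximum Entropy Distributions}

Let $\eta_0=1,\eta_1,\eta_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\phim$ be the vector of the $mN$ functions $\eta_j(x_i)$ with $1\le j\le m$.
For $\bt=(\theta_1,\dots,\theta_N)\in(\R^m)^N$ put
\[
u_{\theta_i}=\sum_{j=1}^m\theta_{ij}\eta_j,\qquad
u_\bt(\x)=\sum_{i=1}^N u_{\theta_i}(x_i),\qquad
A(\bt)=\log\int e^{u_\bt},\qquad
p_\bt=e^{u_\bt-A(\bt)}.
\]
The density $p_\bt$ is the product of the univariate densities $p_{\theta_i}$.
For $T\subseteq\{1,\dots,N\}$, the vector $\bt_T$ is obtained by setting the blocks outside $T$ to zero.

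Among the densities with the same $\phim$-moments as a bounded density $p$, there is a unique one, $p^*$, of largest entropy.
It has the form $p_\bt$ and satisfies~\cite{csiszar,barron}
\begin{equation}
\label{eq:gap}
h(p^*)-h(p)=D(p\Vert p^*)=\min_{\bt}D(p\Vert p_\bt).
\end{equation}

\begin{definition}
\label{def:H}
Fix an integer $m\ge2$ and reals $B,S>0$. The class $\HH$ consists of the densities $p$ on $[0,1]^N$ with
\[
\textbf{(A1)}\ \ h(p^*)-h(p)\le\epsilon,\qquad
\textbf{(A2)}\ \norm{\log p}_\infty\le B,\qquad
\textbf{(A3)}\ \norm{(\log p_i)^{(m)}}_{L^2}\le S\ \text{ for all } i.
\]
\end{definition}

The smooth high-entropy densities of~\cite[Definition~1]{zms} are the case $B=(3m-6)/2$, $S=5^{m-4}$ with $m\ge3$.
(For $m=2$ that class contains only the uniform density.)
Throughout, $\Lambda=\log(1/\epsilon)$.
Positive constants $c,C,c_1,\dots$ depend only on $m,B,S$ and on any parameter shown as a subscript.
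They never depend on $N$, $n$ or $\epsilon$, and unnumbered constants may change from line to line.

\section{Formal Problem Statement}
\label{sec:problem}

\begin{definition}
The \textit{$n$-th moment width} of $\HH$ is
\[
\Delta_n=\inf_{\bpsi}\ \sup\Big\{\norm{p-q}_{L^1}\ \Big|\ p,q\in\HH,\ \int\bpsi\,p=\int\bpsi\,q\Big\},
\]
where the infimum runs over all integrable $\bpsi:[0,1]^N\to\R^n$.
\end{definition}

By Eq.~\eqref{eq:bd} and its equality case, $\Delta_n/2$ is the best remainder that a bound on the target risk can have when $n$ moments are perfectly aligned.
Lower bounds on $\Delta_n$ therefore hold for every distance between moment vectors, for every constant in front of it, and with unlimited data.
The worst case over $p$ and $q$ is appropriate because, in applications, these densities come from a representation that is trained after $\bpsi$ has been chosen.
Our goal is to determine the non-increasing sequence $\Delta_n$.

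\section{Approach by Width Analysis}
\label{sec:approach}

Two densities in $\HH$ can differ through the dependence between coordinates, through small changes in many marginals, or through large changes in a few marginals.
These three possibilities produce the three orders of magnitude in Eq.~\eqref{eq:stairs}.

\subsection{Hidden Dependence}
\label{subsec:dependence}

No finite list of moments detects every kind of dependence.
This determines the width exactly for $n\ge mN$. Put
\[
J(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\tfrac12t^2+O(t^4).
\]

\begin{proposition}
\label{prop:floor}
Let $N\ge2$, $0\le t\le1-e^{-B}$ and $\epsilon=J(t)$. Then $\Delta_n=2t$ for all $n\ge mN$, and $\phim$ attains the infimum.
\end{proposition}

\subsection{Small Changes in Many Marginals}
\label{subsec:many}

If $\bt$ is spread over many coordinates, then $u_\bt$ is nearly Gaussian with variance $|\bt|^2$.
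The density $p_\bt$ violates (A2), but only on a set of measure about $\exp(-B^2/(2|\bt|^2))$.
Clipping it there is compatible with (A1) as long as $|\bt|$ stays below about $B/\sqrt{2\Lambda}$.
Fewer than $mN$ moments cannot separate all of these clipped densities.

\begin{theorem}
\label{thm:plateau}
\begin{enumerate}
\item[(a)] If $0<\epsilon\le c$ and $n\le mN-1$, then $\Delta_n\ge c/\sqrt\Lambda$.
\item[(b)] Let $\gamma\in(0,1)$. If $0<\epsilon\le c_\gamma$ and $n\le mN-\Lambda^2$, then $\Delta_n\ge(1-\gamma)\,2B/\sqrt{\pi\Lambda}$.
\end{enumerate}
\end{theorem}

\subsection{A Large Change in One Marginal}
\label{subsec:one}

When $n$ is much smaller than $N$, a change in one coordinate can be cancelled by a perturbation that is small in $L^2$.
The point of the next lemma is that the perturbation can be kept bounded and smooth, however irregular $\bpsi$ is.

\begin{lemma}
\label{lem:hide}
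There is a constant $C_0$, depending only on $m$, with the following property.
Let $g\in C^\infty[0,1]$ satisfy $\int g=0$ and $\norm{g^{(k)}}_\infty\le1$ for $0\le k\le m$.
For every integrable $\bpsi:[0,1]^N\to\R^n$, $n\ge1$, there are an index $a$ and a function $f\in C^\infty([0,1]^N)$ such that
\[
\int\bpsi f=0,\qquad \norm{f-g(x_a)}_{L^2}\le10\sqrt{n/N},\qquad
\norm{\partial_{x_i}^kf}_\infty\le C_0\quad(1\le i\le N,\ 0\le k\le m).
\]
\end{lemma}

\begin{theorem}
\label{thm:few}
Let $\epsilon>0$ and $1\le n\le cN$. For every integrable $\bpsi:[0,1]^N\to\R^n$, some $q\in\HH$ has the same $\bpsi$-moments as the uniform density and satisfies
\[
\norm{q-1}_{L^1}\ge c\,\min\big\{1,\sqrt{\epsilon N/n}\big\}.
\]
\end{theorem}

Here the source is fixed in advance, so choosing the moments with full knowledge of it does not help.

\subsection{Compression by Moments of Higher Order}
\label{subsec:compress}

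For a matching upper bound, we first show that the radius $B/\sqrt{2\Lambda}$ from Subsection~\ref{subsec:many} cannot be exceeded.

\begin{lemma}
\label{lem:structure}
Let $0<\epsilon<1$, $p\in\HH$ and $p^*=p_\bt$.
\begin{enumerate}
\item[(a)] We have $|\bt|\le C$ and $\sum_i\norm{p_i-p_{\theta_i}}_{L^1}^2\le2\epsilon$.
\item[(b)] If $\gamma\in(0,1)$ and $\epsilon,\tau\in(0,c_\gamma]$, then
$\displaystyle\sum_{i:\,|\theta_i|\le\tau}|\theta_i|^2\le(1+\gamma)^4\frac{B^2}{2\Lambda}+C_\gamma\tau$.
\end{enumerate}
\end{lemma}

It remains to measure the few large blocks of $\bt$.
In the moments of order at most $m$, the small blocks act as noise of Euclidean size $\Lambda^{-1/2}$, which is far larger than $\sqrt\epsilon$.
We therefore discard these moments.
The Legendre moments of order above $m$ depend on a small block only quadratically, so they form a vector of bounded $\ell^1$-norm.
They still determine the large blocks.

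\begin{lemma}
\label{lem:identify}
For $\vartheta\in\R^m$ let $z(\vartheta)=\big(\int_0^1\eta_j\,p_\vartheta\big)_{m<j\le5m}$. If $|\vartheta|,|\vartheta'|\le R$, then
\[
|z(\vartheta)|\le C_R|\vartheta|^2\qquad\text{and}\qquad
|z(\vartheta)-z(\vartheta')|\ge c_R\max\{|\vartheta|,|\vartheta'|\}^{5m}\,|\vartheta-\vartheta'|.
\]
\end{lemma}

\begin{theorem}
\label{thm:upper}
Let $1\le n\le mN$. There is a vector $\bpsi$ of $n$ functions, each a sum of univariate polynomials of degree at most $5m$, such that for all $\gamma,\epsilon\in(0,1)$ and all $p,q\in\HH$,
\[
\norm{p-q}_{L^1}\le(1+\gamma)\frac{2B}{\sqrt{\pi\Lambda}}
+C_\gamma\left(\Big|\int\bpsi\,(p-q)\Big|+\sqrt{\frac{\epsilon N+\log(eN)}{n}}\right)^{\frac1{10m+1}}.
\]
\end{theorem}

Letting $\epsilon\to0$ shows that $O(\log N)$ moments give any fixed accuracy on $\mathcal H_{m,0}$.
By Theorem~\ref{thm:few}, this fails for every fixed $\epsilon>0$.

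\section{Main Result on the Number of Moments}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$ be sufficiently small and $N\ge\epsilon^{-2}$.
The following statements hold, where $o(1)$ tends to zero as $\epsilon\to0$, uniformly in $N$ and $n$.
\begin{enumerate}
\item[(i)] If $n\le\epsilon N$, then $c\le\Delta_n\le2$.
\item[(ii)] If $\Lambda^{10m+2}\epsilon N\le n\le mN-\Lambda^2$, then $\Delta_n=(1+o(1))\,2B/\sqrt{\pi\Lambda}$.
\item[(iii)] If $mN-\Lambda^2<n\le mN-1$, then $c/\sqrt\Lambda\le\Delta_n\le C/\sqrt\Lambda$.
\item[(iv)] If $n\ge mN$, then $\Delta_n=\Delta_{mN}=(1+o(1))\sqrt{8\epsilon}$.
\end{enumerate}
Moreover, along any sequence with $\epsilon\to0$ and $N\ge\epsilon^{-2}$, we have $\Delta_n\to0$ if and only if $n/(\epsilon N)\to\infty$.
\end{theorem}

For $B=(3m-6)/2$ this is Eq.~\eqref{eq:stairs}.
The theorem can also be read as a statement about the least $n$ with $\Delta_n\le\alpha$.
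Fix $\gamma\in(0,1)$ and let $\epsilon$ be small.
For $\alpha\le(1-\gamma)\sqrt{8\epsilon}$ there is no such $n$.
Throughout the range $\sqrt{8\epsilon}\le\alpha<c/\sqrt\Lambda$ it equals $mN$.
It still exceeds $mN-\Lambda^2$ at $\alpha=(1-\gamma)2B/\sqrt{\pi\Lambda}$.
At $\alpha=(1+\gamma)2B/\sqrt{\pi\Lambda}$ it has fallen to $\epsilon^{1-o(1)}N$, and it remains of this size for all larger $\alpha<c$.
So the moment vector of~\cite{zms} becomes replaceable by a much shorter one at a sharp threshold of accuracy.

\section{Application to Unsupervised Domain Adaptation}
\label{sec:application}

We first take $m=5$, the order used in the application of~\cite{zms}, together with the constants $B=9/2$ and $S=5$ from their Definition~1.
Let $\epsilon=10^{-4}$ and let both domains have the same labeling function.
If the $5N$ marginal moments agree, Eq.~\eqref{eq:zms} shows that the source and target risks of any classifier differ by at most $\sqrt{2\epsilon}<0.015$.

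\begin{corollary}
\label{cor:example}
For these parameters there is an absolute constant $n_0$ with the following property.
Let $n\le5N-n_0$ and let $\bpsi:[0,1]^N\to\R^n$ be integrable.
Then there are $p,q\in\HH$ with $\int\bpsi\,p=\int\bpsi\,q$, a classifier $f$ and a binary labeling function $l$ such that
\[
\E_p|f-l|<0.16\qquad\text{and}\qquad\E_q|f-l|>0.84.
\]
\end{corollary}

In the other direction, the compressed moments give a learning bound.
As in~\cite[Theorem~2]{zms}, its sampling term is small once the sample size is large compared with $N$.

\begin{corollary}
\label{cor:learning}
Let $\bpsi,\gamma,\epsilon,p,q$ be as in Theorem~\ref{thm:upper}.
Let $\widehat\bmu_p$ and $\widehat\bmu_q$ be the averages of $\bpsi$ over $k$ independent draws from $p$ and from $q$.
With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
\[
\E_q|f-l_q|\le\E_p|f-l_p|+\lambda^*+\frac{(1+\gamma)B}{\sqrt{\pi\Lambda}}
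+C_\gamma\left(|\widehat\bmu_p-\widehat\bmu_q|+\sqrt{\frac N{k\delta}}+\sqrt{\frac{\epsilon N+\log(eN)}n}\right)^{\frac1{10m+1}}.
\]
\end{corollary}

If $\mathcal F$ has finite VC-dimension, the source risk can be replaced by the training error in the usual way.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries from Probability and Approximation Theory}

Besides the inequalities of Hoeffding and Pinsker, we use the following known results.
In (F3) and (F4), $Y_1,\dots,Y_N$ are independent and centered, $|Y_i|\le\beta$, and $r^2=\sum_i\E Y_i^2>0$.

\begin{itemize}
\item[(F1)] (Borsuk--Ulam.) A continuous map from the sphere $\mathbb S^n\subset\R^{n+1}$ to $\R^n$ takes the same value at some pair of antipodal points.
\item[(F2)] (Hobby--Rice~\cite{hr}.) For finitely many $g_j\in L^1[0,1]$, there is a measurable $s:[0,1]\to\{-1,1\}$ with $\int sg_j=0$ for all $j$.
\item[(F3)] (Mean central limit theorem~\cite{goldstein}.) The Wasserstein-$1$ distance between $r^{-1}\sum_iY_i$ and a standard normal variable is at most $r^{-3}\sum_i\E|Y_i|^3\le\beta/r$.
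\item[(F4)] (Kolmogorov's lower bound~\cite[Lemma~8.1]{lt}.) For each $\gamma>0$ there is $a_\gamma>0$ such that
$\Prob(\sum_iY_i>t)\ge\exp(-(1+\gamma)t^2/(2r^2))$ whenever $r\le a_\gamma t$ and $t\beta\le a_\gamma r^2$.
\item[(F5)] (\cite[Chapter~9]{fr}.) There is an absolute constant $C_*$ such that, for integers $s\ge1$ and $C_*s\log(ed)\le n\le d$, some $n\times d$ matrix $\MM$ has operator norm at most $C_*\sqrt{d/n}$ and satisfies $\frac12|z|\le|\MM z|\le2|z|$ for all $z$ with at most $s$ nonzero entries. A matrix with independent $\mathcal N(0,1/n)$ entries has both properties with positive probability.
\end{itemize}

Put $K=m+1$.
Since $\norm{\eta_j}_\infty^2=2j+1$, we have $\norm{u_{\theta_i}}_\infty\le K|\theta_i|$.
Under the Lebesgue measure, the functions $u_{\theta_i}(x_i)$ are independent and centered, with variances $|\theta_i|^2$.

\begin{lemma}
\label{lem:basic}
Let $\bt,\bt'\in(\R^m)^N$.
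\begin{enumerate}
\item[(a)] $\int e^{\lambda u_\bt}\le e^{K^2\lambda^2|\bt|^2/2}$ for all $\lambda\in\R$, and $0\le A(\bt)\le K^2|\bt|^2/2$.
\item[(b)] $\norm{u_\bt}_{L^1}\ge|\bt|/\sqrt{3+K^2}$ and $\big|\norm{u_\bt}_{L^1}-\sqrt{2/\pi}\,|\bt|\big|\le K\max_i|\theta_i|$.
\item[(c)] If $|\bt|,|\bt'|\le R$, then $\norm{p_\bt-1-u_\bt}_{L^1}\le C_R|\bt|^2$ and $\norm{p_\bt-p_{\bt'}}_{L^1}\le C_R|\bt-\bt'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Hoeffding's lemma and Jensen's inequality.
For the first claim in (b), combine $\int u_\bt^4\le(3+K^2)|\bt|^4$ with H\"older's inequality $\int u_\bt^2\le(\int|u_\bt|)^{2/3}(\int u_\bt^4)^{1/3}$.
The second claim is (F3) tested with the absolute value.

In (c), the functions $e^{u_\bt}-p_\bt$ and $e^{u_\bt}-1-u_\bt$ are nonnegative, and both have integral $e^{A(\bt)}-1\le C_R|\bt|^2$.
This gives the first claim.
Since $A\ge0$,
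\[
\norm{p_\bt-p_{\bt'}}_{L^1}\le2\norm{e^{u_\bt}-e^{u_{\bt'}}}_{L^1}
\le2\norm{u_\bt-u_{\bt'}}_{L^2}\norm{e^{u_\bt}+e^{u_{\bt'}}}_{L^2},
\]
and (a) gives the second.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:dependence} on Hidden Dependence}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $p,q\in\HH$ have the same $\phim$-moments.
The density $\bar p=(p+q)/2$ shares these moments, so $h(\bar p)\le h(p^*)=h(q^*)$.
By (A1) and the convexity of $J$,
\[
\epsilon\ge h(\bar p)-\frac{h(p)+h(q)}2=\int\bar p\;J\Big(\frac{|p-q|}{2\bar p}\Big)\ge J\big(\tfrac12\norm{p-q}_{L^1}\big).
\]
(The last step is the known sharp bound for the Jensen--Shannon divergence, see~\cite{gilardoni}.)
Hence $\norm{p-q}_{L^1}\le2t$.

Conversely, let $\bpsi$ be any finite vector of integrable functions, and let $s_0=\one_{[0,1/2)}-\one_{[1/2,1]}$.
By (F2) there is a sign function $s$ that is orthogonal to $1$ and to all functions $x_1\mapsto\int\psi_j(\x)s_0(x_2)\,dx_2\cdots dx_N$.
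The densities $1\pm t\,s(x_1)s_0(x_2)$ then have the same $\bpsi$-moments, and their $L^1$-distance is $2t$.
Their marginals are uniform and their entropy is $-J(t)$, so (A1) and (A3) hold.
Condition (A2) follows from $t\le1-e^{-B}$.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:many} on Small Changes in Many Marginals}

Fix $b\in(0,B)$ and put $b'=(b+B)/2$.
Choose a smooth odd function $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[-b,b]$ and $\chi'=0$ outside $[-b',b']$.
Define
\[
g_\bt=\exp\big(\chi(\log p_\bt)\big),\qquad
\tilde p_\bt=\frac{g_\bt}{\int g_\bt},\qquad
\omega(\bt)=\int\Big[p_\bt\one_{\{\log p_\bt>b\}}+(-b-\log p_\bt)_+\Big].
\]

\begin{lemma}
\label{lem:clip}
If $\omega=\omega(\bt)$ and $\max_i|\theta_i|$ are at most a sufficiently small $c_b$, then
$\tilde p_\bt\in\mathcal H_{m,\omega/(1-\omega)}$ and $\norm{\tilde p_\bt-p_\bt}_{L^1}\le2\omega$.
\end{lemma}

\begin{proof}
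Write $g=g_\bt$ and $\nu=\int g$.
We claim that both $|g-p_\bt|$ and $g\log(g/p_\bt)-g+p_\bt$ are bounded by the integrand of $\omega$.
Where $|\log p_\bt|\le b$, both vanish.
Where $\log p_\bt>b$, we have $g\le p_\bt$, and both are at most $p_\bt$.
Where $\log p_\bt<-b$, we have $p_\bt\le g\le e^{-b}$, and both are at most $g\log(g/p_\bt)\le-b-\log p_\bt$.

The claim gives $|\nu-1|\le\omega$ and $\norm{\tilde p_\bt-p_\bt}_{L^1}\le2\omega$.
Using $-\log\nu\le(1-\nu)/\nu$, it also gives
\[
D(\tilde p_\bt\Vert p_\bt)\le\frac1\nu\int\Big(g\log\frac g{p_\bt}-g+p_\bt\Big)\le\frac\omega{1-\omega}.
\]
By Eq.~\eqref{eq:gap}, this proves (A1).
Condition (A2) holds for small $\omega$, since $|\log\tilde p_\bt|\le b'+|\log\nu|$.

The $i$-th marginal of $\tilde p_\bt$ is $\Phi_i(u_{\theta_i}(x_i))/\nu$, where
\[
\Phi_i(y)=\int\exp\Big(\chi\Big(y+\sum_{j\ne i}u_{\theta_j}(x_j)-A(\bt)\Big)\Big)\,d\x\ \ge\ e^{-B}.
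\]
The derivatives of $\Phi_i$ of order at most $m$ are bounded by those of $e^\chi$.
Hence the derivatives of $\log\Phi_i$ of order at most $m$ are bounded by $C_b$.
In the chain rule for $(\log\Phi_i\circ u_{\theta_i})^{(m)}$, every term contains a derivative of $u_{\theta_i}$ as a factor.
So this function is bounded by $C_b|\theta_i|$ when $|\theta_i|\le1$, and (A3) follows.
\end{proof}

The next lemma adapts the classical argument for the widths of a cube, compare~\cite{stesin}.

\begin{lemma}
\label{lem:flat}
Let $n<mN$, $r>0$, and let $\bpsi:[0,1]^N\to\R^n$ be integrable. There is a $\bt$ with
\[
|\bt|=r,\qquad\max_i|\theta_i|\le r\sqrt{\frac m{mN-n}},\qquad\int\bpsi\,\tilde p_\bt=\int\bpsi\,\tilde p_{-\bt}.
\]
\end{lemma}

\begin{proof}
Put $d=mN$. For $y\in\mathbb S^n$ and $1\le j\le d$, let $v_j(y)=\sum_{k=0}^ny_kj^k$.
At most $n$ of these numbers vanish.
So the $(d-n)$-th largest of the $|v_j(y)|$ is a positive continuous function on $\mathbb S^n$, with minimum $a>0$.
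Let $w_j(y)=\max\{-1,\min\{1,v_j(y)/a\}\}$.
The map $w:\mathbb S^n\to[-1,1]^d$ is odd and continuous, and $|w(y)|^2\ge d-n$.
Put $\bt(y)=r\,w(y)/|w(y)|$ and apply (F1) to the continuous map $y\mapsto\int\bpsi\,\tilde p_{\bt(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Fix $b\in(0,B)$ and $\kappa>1$, and put
\[
r=\frac b{\kappa\sqrt{2\Lambda}},\qquad\lambda=\frac b{\kappa r^2}=\frac{2\kappa\Lambda}b.
\]
We take $\epsilon$ small in terms of $b$ and $\kappa$, so that in particular $\lambda\ge1$ and $r\le\min\{1,c_b\}$.
Given $\bpsi$, choose $\bt$ by Lemma~\ref{lem:flat}.
Suppose for the moment that
\begin{equation}
\label{eq:mgf}
\int e^{\pm\lambda u_\bt}\le e^{\kappa\lambda^2r^2/2}.
\end{equation}
Since $\lambda\ge1$ and $A(\bt)\ge0$, the integrand of $\omega(\bt)$ is at most
$e^be^{\lambda(u_\bt-b)}+e^{\lambda(A(\bt)-u_\bt-b)}$.
Lemma~\ref{lem:basic}(a) gives $\lambda A(\bt)\le K^2b/2$.
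The same holds for $-\bt$, so
\[
\omega(\pm\bt)\le Ce^{-\lambda b+\kappa\lambda^2r^2/2}=Ce^{-\lambda b/2}=C\epsilon^\kappa\le\epsilon/2.
\]
By Lemma~\ref{lem:clip}, both $\tilde p_\bt$ and $\tilde p_{-\bt}$ belong to $\HH$.
They have the same $\bpsi$-moments, and Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\label{eq:sep}
\norm{\tilde p_\bt-\tilde p_{-\bt}}_{L^1}\ge2\norm{u_\bt}_{L^1}-Cr^2-2\epsilon.
\end{equation}

For (a), take $b=B/2$ and $\kappa=K^2$.
Then Eq.~\eqref{eq:mgf} is Lemma~\ref{lem:basic}(a).
The claim follows from Eq.~\eqref{eq:sep} and the first bound of Lemma~\ref{lem:basic}(b).

For (b), the assumption $mN-n\ge\Lambda^2$ gives $\norm{u_{\theta_i}}_\infty\le\beta:=K\sqrt m\,r/\Lambda$.
Thus $\lambda\beta\to0$ as $\epsilon\to0$, and eventually $e^{\lambda\beta}\le\kappa$.
Taylor's formula then gives
\[
\int_0^1e^{\pm\lambda u_{\theta_i}}\le1+\tfrac12e^{\lambda\beta}\lambda^2|\theta_i|^2\le e^{\kappa\lambda^2|\theta_i|^2/2},
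\]
so Eq.~\eqref{eq:mgf} holds for any fixed $\kappa>1$.
By the second bound of Lemma~\ref{lem:basic}(b), the right-hand side of Eq.~\eqref{eq:sep} is at least
\[
(1-o(1))\,2\sqrt{2/\pi}\;r=(1-o(1))\frac{2b}{\kappa\sqrt{\pi\Lambda}}.
\]
It remains to choose $b$ and $\kappa$ with $b/\kappa>(1-\gamma)B$.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:one} on a Large Change in One Marginal}

\begin{lemma}
\label{lem:section}
Let $Q\subseteq\R^N$ be a subspace of dimension at most $n$, where $n\ge1$.
Let $Y$ have independent centered coordinates in $[-1,1]$. Then
$\E\,\mathrm{dist}\big(Y,\,Q^\perp\cap[-3,3]^N\big)^2\le21n$.
\end{lemma}

\begin{proof}
For $s>0$ consider the norm $\norm y_{(s)}=\min_{y=y'+y''}(\norm{y'}_1+s|y''|)$.
Its dual norm is $\max\{\norm w_\infty,|w|/s\}$.
For a minimizing decomposition of $y$, Hoeffding's inequality gives
\[
\Prob\big(\langle y,Y\rangle>\norm y_{(s)}\big)\le\Prob\big(\langle y'',Y\rangle>s|y''|\big)\le e^{-s^2/2}.
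\]
The unit sphere of $(Q,\norm\cdot_{(s)})$ has a $\frac12$-net of at most $5^n$ points.
Hence, with probability at least $1-5^ne^{-s^2/2}$, we have $\langle y,Y\rangle\le2\norm y_{(s)}$ for all $y\in Q$.
On this event, the Hahn--Banach theorem gives a vector $w$ with $\norm w_\infty\le2$, $|w|\le2s$ and $Y-w\in Q^\perp$.
The distance in question is then at most $2s$.
Its second moment is therefore at most
$\int_0^\infty\min\{1,5^ne^{-v/8}\}\,dv=8n\log5+8\le21n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
\textit{Step 1: a smooth approximate projection.}
Let $Q\subseteq\R^N$ be any subspace of dimension at most $n$.
Let $\Pi$ be the nearest point map onto the convex set $Q^\perp\cap[-6,6]^N$.
Let $\xi$ have independent coordinates with a fixed smooth even density $\rho$ supported in $[-1,1]$.
Define
\[
G(y)=\E\,\Pi(y+\xi),\qquad X(\x)=(g(x_1),\dots,g(x_N)),\qquad F=(F_1,\dots,F_N)=G\circ X.
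\]
The map $F$ is smooth and takes values in $Q^\perp$.
Differentiating the convolution gives $|\partial_{y_i}^kG_a|\le6\int_\R|\rho^{(k)}|$.
Only the $i$-th coordinate of $X$ depends on $x_i$.
So the chain rule gives $\norm{\partial_{x_i}^kF_a}_\infty\le C_0$ for all $a$, $i$ and $0\le k\le m$.
The constant $C_0$ depends only on $m$, and in particular not on $Q$.

Since $\E\xi=0$, Jensen's inequality and Lemma~\ref{lem:section}, applied to $Y=(X+\xi)/2$, yield
\begin{equation}
\label{eq:F}
\sum_{a=1}^N\norm{F_a-g(x_a)}_{L^2}^2\le\int\E\,\big|\Pi(X+\xi)-(X+\xi)\big|^2\,d\x\le84n.
\end{equation}

\textit{Step 2: choice of $Q$ by duality.}
Let $\mathcal C$ be the symmetric convex set of all $f\in C^\infty([0,1]^N)$ with $\norm{\partial_{x_i}^kf}_\infty\le C_0$ for all $i$ and $0\le k\le m$.
Put
\[
v_a(y)=\inf\Big\{\norm{f-g(x_a)}_{L^2}\ \Big|\ f\in\mathcal C,\ \int\bpsi f=y\Big\}.
\]
The function $v_a$ is convex and nonnegative.
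Its domain $\{\int\bpsi f\mid f\in\mathcal C\}\subseteq\R^n$ is symmetric and convex, and so contains $0$ in its relative interior.
Therefore $v_a$ has a subgradient $\mathbf s_a\in\R^n$ at $0$, which gives
\begin{equation}
\label{eq:subgrad}
\norm{f-g(x_a)}_{L^2}\ge v_a(0)+\int\langle\mathbf s_a,\bpsi\rangle f\qquad\text{for all }f\in\mathcal C.
\end{equation}
Apply Step 1 to $Q=\{(\langle\mathbf s_a,y\rangle)_{a=1}^N\mid y\in\R^n\}$.
Since $F(\x)\in Q^\perp$, we have $\sum_a\langle\mathbf s_a,\bpsi(\x)\rangle F_a(\x)=0$ for every $\x$.
Now take $f=F_a$ in Eq.~\eqref{eq:subgrad}, sum over $a$ and use Eq.~\eqref{eq:F}.
This gives $\sum_av_a(0)\le\sqrt{84nN}$.
Hence $v_a(0)<10\sqrt{n/N}$ for some $a$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For small $t>0$, let $\pi_t$ be the density on $[0,1]$ proportional to $e^{t\eta_1}$.
It satisfies $\pi_t\ge\frac12$, $\norm{\pi_t-1}_{L^1}\ge c_1t$, and $\norm{(\pi_t-1)^{(k)}}_\infty\le C_1t$ for $0\le k\le m$.
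Apply Lemma~\ref{lem:hide} to $g=(\pi_t-1)/(C_1t)$ and to the $n+1$ functions $(1,\bpsi)$.
Put $q=1+C_1tf$.
Then $\int q=1$, $\int\bpsi\,q=\int\bpsi$, and
\[
\norm{q-\pi_t(x_a)}_{L^2}\le15C_1t\sqrt{n/N}.
\]
The function $q-1$ and the first $m$ derivatives of each marginal $q_i$ are bounded by $C_0C_1t$.
So for $t\le c$, the function $q$ is a density that satisfies (A2) and (A3).

The density $\x\mapsto\pi_t(x_a)$ has the form $p_\bt$.
Eq.~\eqref{eq:gap} and the bound of the KL-divergence by the $\chi^2$-divergence give
\[
h(q^*)-h(q)\le2\norm{q-\pi_t(x_a)}_{L^2}^2\le Ct^2n/N.
\]
Thus (A1) holds for $t=c\min\{1,\sqrt{\epsilon N/n}\}$ with $c$ small.
Finally, $\norm{q-1}_{L^1}\ge c_1t-15C_1t\sqrt{n/N}\ge c_1t/2$ when $n/N$ is below a small constant.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:compress} on Compression}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) Since $p\log(p^*/p)\le p^*$, we have $\int p\,|\log(p/p^*)|\le D(p\Vert p^*)+2\le3$.
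With (A2) this gives $\norm{\log p^*}_{L^1}\le B+3e^B$.
As $u_\bt=\log p^*-\int\log p^*$, Lemma~\ref{lem:basic}(b) shows that $|\bt|\le C$.
The second claim follows from Pinsker's inequality and the identity
\[
D(p\Vert p_\bt)=D(p\Vert p_1\cdots p_N)+\sum_iD(p_i\Vert p_{\theta_i}).
\]

(b) Take $C_\gamma=2BK/a_\gamma$ with $a_\gamma$ from (F4), and let $r_0^2$ denote the claimed bound.
Suppose that it fails.
Then there is a set $T$ of indices with $|\theta_i|\le\tau$ such that $r=|\bt_T|$ satisfies $r_0^2<r^2\le r_0^2+\tau^2$.
If $c_\gamma$ is small enough, then $r\le a_\gamma B$ and $K^2r^2\le\gamma B$.
So (F4) applies with $t=(1+\gamma)B$ and $\beta=K\tau$.
It shows that the set $\{u_{\bt_T}>(1+\gamma)B\}$ has measure at least
\[
\exp\Big(-\frac{(1+\gamma)^3B^2}{2r^2}\Big)\ge\epsilon^{1/(1+\gamma)}.
\]
On this set $p_{\bt_T}\ge e^{B+\gamma B/2}$, by Lemma~\ref{lem:basic}(a).
The marginal $p_T$ of $p$ on the coordinates in $T$ is at most $e^B$.
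Therefore
\[
\epsilon\ge D(p_T\Vert p_{\bt_T})\ge\int\big(\sqrt{p_T}-\sqrt{p_{\bt_T}}\big)^2\ge(e^{\gamma B/4}-1)^2\,\epsilon^{1/(1+\gamma)}.
\]
This is false for small $\epsilon$.
\end{proof}

Lemma~\ref{lem:identify} rests on a count of zeros by Rolle's theorem, a standard device in the theory of fewnomials~\cite{khovanskii}.

\begin{lemma}
\label{lem:zeros}
Let $U,V,W,P\in\R_m[x]$, where $U$ is not constant, $V\ne U$ and $W\ne0$.
Then each of the functions $We^U-P$ and $e^U-e^V-P$ has at most $5m$ real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $R_1\ne0$ and $R_2$ be real polynomials of degrees at most $d_1$ and $d_2$.
We first show that $R_1e^U-R_2$ has at most $2d_1+d_2+m$ real zeros.
This is clear if $R_2=0$.
Otherwise we may cancel common factors, so that no zero of $R_1$ is a zero of $R_1e^U-R_2$.
The real zeros of $R_1$ cut the line into at most $d_1+1$ intervals.
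On them, the derivative of $1-R_2e^{-U}/R_1$ has the same zeros as the polynomial
$U'R_1R_2+R_1'R_2-R_1R_2'$.
This polynomial has degree at most $d_1+d_2+m-1$.
It is nonzero, because its first term has strictly larger degree than the others.
Rolle's theorem on each interval gives the asserted bound.

In particular, $We^U-P$ has at most $4m$ zeros.
This also covers $e^U-e^V-P$ when $U-V$ is constant.
Otherwise,
\[
\big(e^{-V}(e^U-e^V-P)\big)'=e^{-V}\big[(U-V)'e^U-(P'-V'P)\big]
\]
has at most $2(m-1)+(2m-1)+m=5m-3$ zeros.
One more application of Rolle's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
The first bound follows from Lemma~\ref{lem:basic}(c), because $\eta_j$ is orthogonal to $1+u_\vartheta$ for $j>m$.

For the second, let $\vartheta\ne\vartheta'$ and $t=\max\{|\vartheta|,|\vartheta'|\}$.
Write $\log p_\vartheta=\sum_{k=0}^ma_kx^k$ and $\log p_{\vartheta'}=\sum_{k=0}^ma_k'x^k$.
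The coefficients $a_0,a_0'$ are bounded in terms of $m$ and $R$.
By equivalence of norms, $ct\le\sum_{k=1}^m(|a_k|+|a_k'|)\le R'$ for a constant $R'=R'(m,R)$.
Choose $\rho\ge1$ with
\begin{equation}
\label{eq:scale}
\sum_{k=1}^m(|a_k|+|a_k'|)\rho^k=R'.
\end{equation}
Then $\rho\le R'/(ct)$.
Define the polynomials $U(y)=\sum_ka_k\rho^ky^k$ and $V(y)=\sum_ka_k'\rho^ky^k$.
Let $\kappa$ be the sum of the absolute values of the coefficients of $U-V$.
Since $\rho\ge1$, we have $\kappa\ge c|\vartheta-\vartheta'|$.
Put
\[
W=\frac{U-V}\kappa,\qquad G=\frac{e^U-e^V}\kappa=W\int_0^1e^{V+s(U-V)}\,ds,\qquad
I_j(G,h)=\int_0^1G^{(j)}(hx)\,x^j(1-x)^j\,dx.
\]
We have $p_\vartheta(x)-p_{\vartheta'}(x)=\kappa\,G(x/\rho)$.
Rodrigues' formula and $j$ integrations by parts give
\begin{equation}
\label{eq:rodrigues}
\int_0^1\eta_j(x)\,G(hx)\,dx=\frac{\sqrt{2j+1}}{j!}\,h^j\,I_j(G,h).
\end{equation}
As $\rho^{-j}\ge c_Rt^{5m}$ for $j\le5m$, it suffices to show that $\max_{m<j\le5m}|I_j(G,1/\rho)|\ge c_R$.

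Suppose instead that this maximum tends to zero along a sequence of pairs $(\vartheta,\vartheta')$.
Pass to a subsequence along which $U$, $V$, $W$ and $h=1/\rho\in(0,1]$ converge, and keep these letters for the limits.
Then $W\ne0$, and by Eq.~\eqref{eq:scale}, $U$ and $V$ are not both constant.
By symmetry we may assume that $U$ is not constant.
The functions $G$ converge locally uniformly together with all derivatives.
Their limit $G$ is a nonzero multiple of $e^U-e^V$ if $U\ne V$, and it equals $We^U$ if $U=V$.
In both cases $I_j(G,h)=0$ for $m<j\le5m$.

If $h=0$, then $G$ minus its Taylor polynomial of degree $m$ vanishes at $0$ to order at least $5m+1$.
If $h>0$, then by Eq.~\eqref{eq:rodrigues}, the function $G(hx)$ minus its orthogonal projection onto $\R_m[x]$ is orthogonal to $\R_{5m}[x]$.
It therefore has at least $5m+1$ zeros in $(0,1)$.
Both cases contradict Lemma~\ref{lem:zeros}.
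\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Step 1: the moments.}
Put $d=4mN$. There is an $n\times d$ matrix $\MM$ with
\begin{equation}
\label{eq:matrix}
\norm\MM_{\mathrm{op}}\le C\sqrt{N/n},\qquad
|z|\le2|\MM z|+C\sqrt{\log(eN)/n}\,\norm z_1\quad\text{for all }z\in\R^d.
\end{equation}
Indeed, let $s=\lfloor n/(C_*\log(ed))\rfloor$.
If $s=0$, take $\MM=0$.
Otherwise take $\MM$ from (F5), and split $z$ into pieces $z^0,z^1,\dots$ of $s$ entries each, in order of decreasing modulus.
Then $\sum_{k\ge1}|z^k|\le\norm z_1/\sqrt s$ and $|z^0|\le2|\MM z|+4\sum_{k\ge1}|z^k|$, which gives Eq.~\eqref{eq:matrix}.

Let $\bzeta$ be the vector of the $d$ orthonormal functions $\eta_j(x_i)$ with $m<j\le5m$.
We define $\bpsi=\MM\bzeta$.

\textit{Step 2: the large blocks.}
Let $\sigma$ be the quantity that is raised to the power $1/(10m+1)$ in the theorem, and put $\tau=\sigma^{2/(10m+1)}$.
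Since $\norm{p-q}_{L^1}\le2$, we may assume that $\sigma$ is small in terms of $\gamma$.
Then $\tau$ and $\epsilon\le m\sigma^2$ are small as well.

Write $p^*=p_\bt$ and $q^*=p_{\bt'}$.
Let $z=\int\bzeta\,(p_\bt-p_{\bt'})$, which is the vector with blocks $z(\theta_i)-z(\theta_i')$.
Lemma~\ref{lem:structure}(a) and the first bound of Lemma~\ref{lem:identify} give
\[
\norm z_1\le C\big(|\bt|^2+|\bt'|^2\big)\le C,\qquad\Big|z-\int\bzeta\,(p-q)\Big|\le C\sqrt\epsilon.
\]
Hence $|\MM z|\le|\int\bpsi\,(p-q)|+C\sqrt{\epsilon N/n}$, and Eq.~\eqref{eq:matrix} yields $|z|\le C\sigma$.

Let $T$ be the set of indices with $\max\{|\theta_i|,|\theta_i'|\}\le\tau$.
By Lemma~\ref{lem:basic}(c) and the second bound of Lemma~\ref{lem:identify},
\begin{equation}
\label{eq:head}
\big\lVert p_{\bt_{T^c}}-p_{\bt'_{T^c}}\big\rVert_{L^1}\le C|\bt_{T^c}-\bt'_{T^c}|\le C\tau^{-5m}\sigma=C\sqrt\tau.
\end{equation}

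\textit{Step 3: the small blocks.}
By Lemma~\ref{lem:structure}(b), both $|\bt_T|$ and $|\bt'_T|$ are at most
$r=(1+\gamma)^2B/\sqrt{2\Lambda}+C_\gamma\sqrt\tau$.
This number is small, so Lemma~\ref{lem:basic}(b) and (c) give
\begin{equation}
\label{eq:tail}
\begin{split}
\big\lVert p_{\bt_T}-p_{\bt'_T}\big\rVert_{L^1}
&\le\big\lVert u_{\bt_T-\bt'_T}\big\rVert_{L^1}+Cr^2
\le2\sqrt{2/\pi}\;r+2K\tau+Cr^2\\
&\le(1+\gamma)^3\frac{2B}{\sqrt{\pi\Lambda}}+C_\gamma\sqrt\tau.
\end{split}
\end{equation}
Since $p_\bt$ and $p_{\bt'}$ are product densities, their distance is at most the sum of the left-hand sides of Eqs.~\eqref{eq:head} and~\eqref{eq:tail}.
By Pinsker's inequality, passing from $p^*,q^*$ to $p,q$ costs at most $\sqrt{8\epsilon}\le C\sigma\le C\sqrt\tau$.
As $\sqrt\tau=\sigma^{1/(10m+1)}$, the theorem follows on replacing $\gamma$ by $\gamma/7$.
\end{proof}

\subsection{Proofs of Sections~\ref{sec:main} and~\ref{sec:application} on the Main Result and its Application}

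\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:few}, and part (iv) from Proposition~\ref{prop:floor}.
The lower bounds in (ii) and (iii) are Theorem~\ref{thm:plateau}.

For small $\epsilon$ and $N\ge\epsilon^{-2}$ we have $\log(eN)\le\sqrt N\le\epsilon N$.
So Theorem~\ref{thm:upper} gives, for $n\le mN$ and every $\gamma\in(0,1)$,
\begin{equation}
\label{eq:final}
\Delta_n\le(1+\gamma)\frac{2B}{\sqrt{\pi\Lambda}}+C_\gamma\Big(\frac{\epsilon N}n\Big)^{\frac1{20m+2}}.
\end{equation}
For $n\ge\Lambda^{10m+2}\epsilon N$ the last term is $o(\Lambda^{-1/2})$.
This proves the upper bounds in (ii) and (iii).

In the final assertion, sufficiency follows from Eq.~\eqref{eq:final} and part (iv).
For necessity, suppose that $n/(\epsilon N)$ is bounded along a subsequence.
Then $n/N\to0$ along it, and Theorem~\ref{thm:few} keeps $\Delta_n$ away from zero.
\end{proof}

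\begin{proof}[Proof of Corollary~\ref{cor:example}]
Take $b=4.4$ and $r=1$ in Lemma~\ref{lem:flat}, so that $\max_i|\theta_i|\le\sqrt{5/n_0}$.
Put $p=\tilde p_\bt$, $q=\tilde p_{-\bt}$, $f=0$ and $l=\one_{\{u_\bt<0\}}$.

Consider any sequence of unit vectors $\bt$, in any dimensions, with $\max_i|\theta_i|\to0$.
By (F3), $u_\bt$ converges in distribution to a standard normal variable $Z$.
By Lemma~\ref{lem:basic}(a), the functions $e^{\pm u_\bt}$ are uniformly integrable.
Hence $A(\pm\bt)\to\frac12$ and
\begin{gather*}
\omega(\pm\bt)\to\Prob(Z>3.9)+\E(Z-3.9)_+\le\frac{e^{-3.9^2/2}}{\sqrt{2\pi}}\Big(\frac1{3.9}+\frac1{3.9^2}\Big)<7\cdot10^{-5},\\
\int l\,p_\bt\to\Prob(Z<-1)<0.159,\qquad\int l\,p_{-\bt}\to\Prob(Z<1)>0.841.
\end{gather*}
So these three strict bounds hold for all admissible $\bt$ once $n_0$ exceeds an absolute constant.
In the proof of Lemma~\ref{lem:clip}, smallness of $\omega$ is needed only to ensure $-\log(1-\omega)\le B-b'=0.05$, which is true here.
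After enlarging $n_0$ to ensure (A3), we obtain $p,q\in\mathcal H_{5,10^{-4}}$.
Clipping changes each of the two risks by at most $2\omega(\pm\bt)<2\cdot10^{-4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
The entries of $\bzeta$ are orthonormal.
So (A2) and Eq.~\eqref{eq:matrix} give $\int|\bpsi|^2p\le e^Bn\norm\MM_{\mathrm{op}}^2\le CN$, and likewise for $q$.
By Chebyshev's inequality, with probability at least $1-\delta$,
\[
\Big|\int\bpsi\,(p-q)\Big|\le|\widehat\bmu_p-\widehat\bmu_q|+C\sqrt{N/(k\delta)}.
\]
Insert this into Theorem~\ref{thm:upper} and apply Eq.~\eqref{eq:bd}.
\end{proof}

\section{Conclusion and Future Work}

We have determined how far the remainder and the number of moments in the bound of~\cite{zms} can be improved by a free choice of moment functions.
The remainder $\sqrt{8\epsilon}$ is asymptotically optimal for every finite number of moments, and reaching it takes exactly $mN$ of them.
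Below that number, the best remainder stays close to $(3m-6)/\sqrt{\pi\log(1/\epsilon)}$ over almost the whole range down to $\epsilon N$.

The shape of the two transitions remains open.
Between $n=\epsilon N$ and $n=\Lambda^{10m+2}\epsilon N$, our lower and upper bounds contain different powers of $\epsilon N/n$.
For the last $\Lambda^2$ values below $mN$, we know the order of $\Delta_n$ but not the constant.
In addition, $m$ is fixed throughout, and the constant in Lemma~\ref{lem:identify} comes from a compactness argument.
An explicit version of that lemma would be needed to judge whether compression by moments of higher order is useful in practice.

\begin{thebibliography}{99}
\small

\bibitem{barron} A.~R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \textit{Ann. Statist.} 19 (1991), 1347--1369.

\bibitem{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W. Vaughan. A theory of learning from different domains. \textit{Mach. Learn.} 79 (2010), 151--175.

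\bibitem{cdd} A.~Cohen, W.~Dahmen and R.~DeVore. Compressed sensing and best $k$-term approximation. \textit{J. Amer. Math. Soc.} 22 (2009), 211--231.

\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \textit{Ann. Probab.} 3 (1975), 146--158.

\bibitem{dhm} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \textit{Manuscripta Math.} 63 (1989), 469--478.

\bibitem{fr} S.~Foucart and H.~Rauhut. \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{gg} A.~Yu. Garnaev and E.~D. Gluskin. The widths of a Euclidean ball. \textit{Dokl. Akad. Nauk SSSR} 277 (1984), 1048--1052.

\bibitem{gilardoni} G.~L. Gilardoni. On the minimum $f$-divergence for given total variation. \textit{C. R. Math. Acad. Sci. Paris} 343 (2006), 763--766.

\bibitem{goldstein} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \textit{Ann. Probab.} 38 (2010), 1672--1689.

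\bibitem{csl} R.~Gribonval, G.~Blanchard, N.~Keriven and Y.~Traonmilin. Compressive statistical learning with random feature moments. \textit{Math. Stat. Learn.} 3 (2021), 113--164. arXiv:1706.07180.

\bibitem{hr} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \textit{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

\bibitem{kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \textit{Izv. Akad. Nauk SSSR Ser. Mat.} 41 (1977), 334--351.

\bibitem{khovanskii} A.~G. Khovanskii. \textit{Fewnomials}. American Mathematical Society, 1991.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

\bibitem{malykhin} Yu.~Malykhin. Widths and rigidity. \textit{Sb. Math.} 215 (2024).

\bibitem{ms} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \textit{Proc. Amer. Math. Soc.} 109 (1990), 517--522.

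\bibitem{stesin} M.~I. Stesin. Aleksandrov widths of finite-dimensional sets and of classes of smooth functions. \textit{Dokl. Akad. Nauk SSSR} 220 (1975), 1278--1281.

\bibitem{coral} B.~Sun and K.~Saenko. Deep CORAL: Correlation alignment for deep domain adaptation. In \textit{ECCV Workshops}, 2016.

\bibitem{thesis} W.~Zellinger. \textit{Moment-Based Domain Adaptation: Learning Bounds and Algorithms}. Doctoral thesis, Johannes Kepler University Linz, 2020. arXiv:2004.10618.

\bibitem{cmd} W.~Zellinger, T.~Grubinger, E.~Lughofer, T.~Natschl\"ager and S.~Saminger-Platz. Central moment discrepancy (CMD) for domain-invariant representation learning. In \textit{ICLR}, 2017.

\bibitem{zms} W.~Zellinger, B.~A. Moser and S.~Saminger-Platz. On generalization in moment-based domain adaptation. \textit{Ann. Math. Artif. Intell.} 89 (2021), 333--369. arXiv:2002.08260.

\end{thebibliography}

\end{document}
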